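# The convexification gap for decompositions in Lie groups.

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the Lie algebra of a connected Lie group $G$ be generated by linearly independent elements $X, Y$. We compare the infimum time of decompositions into factors $\exp(tX)$, $\exp(tY)$, $t>0$, with the minimum time when measurable convex combinations of $X$ and $Y$ are allowed. We give a necessary and sufficient condition on the brackets of $X$ and $Y$ for the two times to agree on all of $G$, and list the compact groups and pairs satisfying it. In $SU_N$, $N\ge3$, no generating pair does. In compact semisimple groups of rank at least 3, even a constant combination saves time for a generic pair.

## 0. Introduction.

A quantum processor that switches between two Hamiltonians implements a gate as a product
$$g=\exp(t_1C_1)\cdots\exp(t_nC_n),\qquad C_i\in\{X,Y\},\quad t_i\ge0. \tag{0.1}$$
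Let $T(g)$ be the infimum of the running times $t_1+\dots+t_n$. Fast switching imitates any convex combination of $X$ and $Y$, so one expects to gain nothing by allowing such combinations. However, imitation only brings us near $g$, and with positive times a small error may be expensive to correct.

Billig ([3], Theorem 1.4) confirmed the expectation in $SU_2$: there $T$ equals the infimum time $\overline T$ for piecewise constant convex combinations. His proof uses the fact that $X,Y,[X,Y]$ is a basis of $su_2$. We ask for which groups and which pairs mixing the controls saves no time. Together with $\overline T$ we consider the minimum time $T_*$ for measurable convex combinations.

A gap between a control problem and its relaxation is known to force an abnormal extremal. This goes back to Warga; see [10], and [9] for higher order conditions in the impulsive setting. Equality of the minimum times under local controllability at the target is proved in [6]. In the opposite direction, nondegenerate abnormal trajectories are rigid [4], [5], [14], and this produces gaps. These results leave the degenerate cases undecided.

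We solve the problem for $T$ and $T_*$ in all connected Lie groups with two generators. The equality $T=T_*$ holds if and only if, for every $W$ strictly between $X$ and $Y$ and every $k$, all brackets of length $k$ lie in the span of $X$, $Y$ and $(\operatorname{ad}W)^j[X,Y]$, $0\le j\le k-2$ (Theorem 2.4). Otherwise there are elements for which $T_*$ is arbitrarily small while $T$ stays above a positive constant. For compact groups, equality is possible only for the Lie algebras $\mathbb R^2$, $su_2$, $u_2$ and $so_4$, and we determine the pairs (Theorem 3.1).

We also show that $T\ne\overline T$ for generic pairs in compact semisimple groups of rank at least 3 (Corollary 4.3). For this second comparison we do not obtain a criterion covering all pairs. Finally, the set where $T_*<T$ always has measure zero. When the brackets of length at most 3 span a 5-dimensional space, its Hausdorff dimension is nevertheless at least $\dim G-1$ (Theorem 4.4). This last bound uses a preprint of Day and Zelenko [7].

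Sufficiency of our condition is a variant of the bang-bang theorems of Krener [8] and Sussmann [12], extended to a borderline case. The main work is necessity. There the relevant abnormal trajectories may have any order and corank, and we do not construct them. Instead we maximize a function taken from the nilpotent approximation, and prove that every maximizing control must mix $X$ and $Y$ on a whole interval.

## 1. Three time functions on a Lie group.

Throughout, $G$ is a connected real Lie group of dimension $d$, whose Lie algebra $\mathfrak g$ is generated by linearly independent $X,Y$. We fix a Euclidean norm on $\mathfrak g$. Let $S=\{X,Y\}$, and let $\overline S$ and $S^\circ$ be the closed and the open segment joining $X$ and $Y$.

A *control* of duration $t$ is a measurable function $U:[0,t]\to\overline S$. Its *trajectory* is the solution of $\gamma'=\gamma U$, $\gamma(0)=1$, and its *end* is $\gamma(t)$. A *word* of length $n$ is an $S$-valued control with $n$ constant pieces; its end is a product (0.1). Let $T(g)$, $\overline T(g)$, $T_*(g)$ be the infima of the durations of words, piecewise constant controls and all controls ending at $g$, with $\inf\emptyset=\infty$. Then $T\ge\overline T\ge T_*$.

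**Problem.** Determine the triples $(G,X,Y)$ for which $T=T_*$.

Let $\mathcal A(t)$ be the set of ends of controls of duration at most $t$. The *adjoint equation* for $p:[0,t]\to\mathfrak g^*$ is
$$p'(A)=p([U,A]),\qquad A\in\mathfrak g. \tag{1.1}$$
Its solutions are $p(s)=p(0)\circ\operatorname{Ad}\gamma(s)$. Weak* convergence of controls implies uniform convergence of their trajectories. We need the following classical facts.

**Theorem 1.1. ([1], Chapters 8, 10, 12)** (a) The set $\mathcal A(t)$ is compact, and the ends of words of duration at most $t$ are dense in it.

(b) For every $t>0$ there are $C_1,\dots,C_d\in S$ such that $(t_1,\dots,t_d)\mapsto\exp(t_1C_1)\cdots\exp(t_dC_d)$ is a local diffeomorphism at some point with $t_i>0$, $\sum t_i<t$.

(c) Let $\Omega\subset\mathfrak g$ be compact. If $U:[0,t]\to\Omega$ ends on the boundary of the set of ends of all measurable functions $[0,t]\to\Omega$, then (1.1) has a non-zero solution with $p(U)=\max_\Omega p$ almost everywhere.

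We call $(U,p)$ an *extremal* if $U$ is a control, $p$ solves (1.1), and almost everywhere
$$p(U)=0,\qquad p(X)\le0,\qquad p(Y)\le0. \tag{1.2}$$

**Lemma 1.2.** (a) If $g\in\operatorname{int}\mathcal A(t)$ then $T(g)\le t$.

(b) If a control $U$ of duration $t>0$ ends at $g$ and $T(g)>t$, then $(U,p)$ is an extremal for some $p\ne0$.

**Proof.** (a) By Theorem 1.1(b), the ends of words of duration at most $\epsilon$ contain a non-empty open set $O$. For small $\epsilon$ the open set $gO^{-1}$ lies in $\mathcal A(t)$, so it contains the end of a word of duration at most $t$. Hence $T(g)\le t+\epsilon$.

(b) Choose $t<t'<T(g)$ and put $\Omega=\{cA\mid A\in\overline S,\ 0\le c\le t'/t\}$. By reparametrization, all functions $[0,t]\to\Omega$ end in $\mathcal A(t')$. By (a), $g$ is not interior to $\mathcal A(t')$, so Theorem 1.1(c) applies. Since $cU\in\Omega$ for $c$ near 1, the maximum there is zero. $\square$

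Define a filtration by
$$\mathfrak g_1=\operatorname{span}(X,Y),\qquad \mathfrak g_{j+1}=\mathfrak g_j+[\mathfrak g_1,\mathfrak g_j].$$
We call $W\in\mathfrak g_1$ *cyclic* if
$$\mathfrak g_{j+1}=\mathfrak g_j+[W,\mathfrak g_j]\quad\text{for all } j\ge1. \tag{1.3}$$
If a cyclic element exists, then $\dim\mathfrak g_j=j+1$ for $j\le d-1$.

**Proposition 1.3.** Suppose that all elements of $S^\circ$ are cyclic. If $(U,p)$ is an extremal with $p\neq0$, then $U$ coincides almost everywhere with a word.

**Proof.** Write $U=W+uZ_1$, where $W=(X+Y)/2$, $Z_1=(X-Y)/2$ and $|u|\le1$. Put $Z_{j+1}=[W,Z_j]$. Then $W,Z_1,\dots,Z_j$ is a basis of $\mathfrak g_j$ for $j\le d-1$. For $j\le d-2$ we have $[Z_1,Z_j]\in c_jZ_{j+1}+\mathfrak g_j$. Cyclicity gives $1+c_ju\ne0$ for $|u|<1$, so $|c_j|\le1$.

Let $\varphi_j=p(Z_j)$. By (1.2), $p(W)=-|\varphi_1|=-u\varphi_1$. Thus $\varphi=(\varphi_1,\dots,\varphi_{d-1})$ never vanishes, and $u=\operatorname{sign}\varphi_1$ where $\varphi_1\ne0$. Moreover $\varphi'=M\varphi$ for a bounded matrix function $M$ with
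$$M_{j,j+1}=1+c_ju\ge0,\qquad M_{jl}=0\quad(l>j+1).$$

By compactness it suffices to show that $u\equiv1$ or $u\equiv-1$ on a small enough one-sided neighbourhood of any point $s_0$. Suppose this fails on one side of $s_0$. Then each $1+c_ju$ has positive integral over every interval adjacent to $s_0$ on that side.

Near $s_0$, factor the fundamental matrix normalized at $s_0$ as $LR$, where $L$ is lower triangular with positive diagonal and $R$ is upper unitriangular. Then $L^{-1}ML=L^{-1}L'+R'R^{-1}$. Comparing the entries above the diagonal, we see that $\psi=L^{-1}\varphi=R\varphi(s_0)$ satisfies
$$\psi_j'=(1+c_ju)\frac{L_{j+1,j+1}}{L_{jj}}\,\psi_{j+1},\qquad j\le d-2.$$
Let $r$ be the first index with $\psi_r(s_0)\ne0$. By successive integration, $\psi_r,\psi_{r-1},\dots,\psi_1$ have constant non-zero signs on an open interval adjacent to $s_0$ on the chosen side. So does $\varphi_1=L_{11}\psi_1$. Hence $u\equiv1$ or $u\equiv-1$ there, a contradiction. $\square$

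## 2. The criterion.

Suppose now that some element of $S^\circ$ is not cyclic. Let $m$ be the least index $j$ at which (1.3) fails for some $W\in S^\circ$, and fix this $W$. Clearly $m\ge2$.

Let $\mathfrak n=\bigoplus\mathfrak n_j$, $\mathfrak n_j=\mathfrak g_j/\mathfrak g_{j-1}$, be the graded Lie algebra of the filtration, where $\mathfrak g_0=0$. Denote its bracket by $[\cdot,\cdot]_0$. It is generated by $\mathfrak n_1$, and
$$\dim\mathfrak n_j=1\quad(2\le j\le m),\qquad \mathfrak n_{m+1}\ne[W,\mathfrak n_m]_0 .$$
The next lemma is essentially Vergne's description of graded filiform algebras [15].

**Lemma 2.1.** The index $m=2k$ is even. There is $C\in\mathfrak g_1$ with
$$X=a_1W+b_1C,\qquad Y=a_2W-b_2C,\qquad a_i\ge0,\quad b_i>0, \tag{2.1}$$
and there is $\lambda\in\mathfrak n^*$, vanishing on $\mathfrak n_j$ for $j\ne m+1$, such that the classes in $\mathfrak n_j$ of $Z_j=(\operatorname{ad}W)^{j-1}C$ satisfy
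$$[Z_i,Z_j]_0=0\ \ (i+j\le m),\qquad \lambda([W,Z_m]_0)=0,\qquad \lambda([Z_i,Z_{m+1-i}]_0)=(-1)^{k-i}. \tag{2.2}$$

**Proof.** All brackets in this proof are taken in $\mathfrak n$. If $m=2$, let $C=X-Y$. If $m>2$, choose $C\ne0$ with $[C,\mathfrak n_2]=0$. In both cases $\mathbb RC$ misses $S^\circ$, in the second by minimality of $m$. This gives (2.1), after a change of sign of $C$ if needed. The element $Z_j$ spans $\mathfrak n_j$ for $2\le j\le m$, and $[C,Z_m]\notin\mathbb R[W,Z_m]$.

Let $r\le m$ be the least index with $B=[C,Z_r]\ne0$. From
$$[W,[Z_i,Z_j]]=[Z_{i+1},Z_j]+[Z_i,Z_{j+1}]$$
we get by induction that $[Z_i,Z_j]=0$ for $i+j\le r$, and $[Z_i,Z_{r+1-i}]=(-1)^{i-1}B$. Taking $i=r$ shows that $r$ is even.

Suppose $r<m$. Then $r\ge4$ by the choice of $C$, and $B$ is a non-zero multiple of $Z_{r+1}$. The Jacobi identity gives $[C,B]=-[C,[Z_2,Z_{r-1}]]=0$. So the elements $B_i=[Z_i,Z_{r+2-i}]$ satisfy $B_1=0$ and $B_i+B_{i+1}=(-1)^{i-1}[W,B]$. Hence $B_{i+1}=(-1)^{i-1}i\,[W,B]$. Since $B_{r/2+1}=0$, we get $[W,B]=0$. Thus $\mathfrak n_{r+2}=0$, which contradicts $\mathfrak n_{m+1}\ne0$.

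Therefore $r=m$, and we choose $\lambda$ with $\lambda([W,Z_m])=0$ and $\lambda(B)=(-1)^{k-1}$. $\square$

For an extremal $(U,p)$ write $U=vW+uC$, so that $v\ge0$. Using the brackets of $\mathfrak g$, put
$$\varphi_0=p(W),\qquad \varphi_j=p(Z_j)\ \ (1\le j\le m+1),\qquad \beta=p([C,Z_m]).$$
Since $[C,Z_j]\in\mathfrak g_j$ for $j<m$, there are constants $c_{ji}$ such that
$$\varphi_0'=-u\varphi_2,\qquad \varphi_j'=v\varphi_{j+1}+u\sum_{i=0}^jc_{ji}\varphi_i\ \ (1\le j<m),\qquad \varphi_m'=v\varphi_{m+1}+u\beta. \tag{2.3}$$
If $\varphi_1>0$, then $p(X)\le0$ forces $\varphi_0<0$, so $p(Y)<0$ and $U=X$. Similarly $\varphi_1<0$ forces $U=Y$. With $b=\min(b_1,b_2)$ we obtain
$$v\varphi_0+u\varphi_1=0,\qquad u\varphi_1\ge b|\varphi_1|. \tag{2.4}$$

We first study the homogeneous part of this system. Note that $\overline S$ meets $\mathbb RC$ at most once, so $u$ equals a fixed non-zero constant wherever $v=0$.

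**Lemma 2.2.** Let $vW+uC:\mathbb R\to\overline S$ be measurable. Let $\varphi_0,\dots,\varphi_m$ be bounded Lipschitz functions on $\mathbb R$ which satisfy almost everywhere (2.4) and
$$\varphi_0'=-u\varphi_2,\qquad \varphi_j'=v\varphi_{j+1}\ \ (1\le j<m),\qquad \varphi_m'=(-1)^{k-1}u. \tag{2.5}$$
Then all $\varphi_j$ vanish identically.

**Proof.** Assume first that $\varphi_1\equiv0$, and let $E=\{v>0\}$. The derivative of a Lipschitz function vanishes almost everywhere on its zero set. So $\varphi_2,\dots,\varphi_m,u$ vanish successively almost everywhere on $E$, and so does $\varphi_0$, by (2.4). Outside $E$, $\varphi_m'$ is a fixed non-zero constant. Hence $\varphi_m$ is monotone and, as it is bounded, $\mathbb R\setminus E$ has finite measure. Then $\varphi_m$ has zeros arbitrarily far in both directions, so $\varphi_m\equiv0$ and $\mathbb R\setminus E$ is a null set. This settles the first case.

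In general, let $Q=\sum_{j=1}^k(-1)^{k-j}\varphi_j\varphi_{m+1-j}$. Its derivative telescopes:
$$Q'=v\varphi_{k+1}^2+u\varphi_1\ge b|\varphi_1|.$$
As $Q$ is bounded, the Lipschitz function $\varphi_1$ is integrable, and so tends to zero at $\pm\infty$. Any sequence of translates of our solution by $s_n\to\pm\infty$ has a subsequence along which the $\varphi_j$ converge locally uniformly and $(v,u)$ converges weakly*. The relations (2.4), (2.5) are affine in $(v,u)$, so they pass to the limit. The limit has $\varphi_1\equiv0$ and hence is zero. Thus the monotone function $Q$ tends to zero at both ends. It follows that $Q\equiv0$ and $\varphi_1\equiv0$, and the first case applies. $\square$

Give $\varphi_j$ the weight $w_j$, where $w_0=m$ and $w_j=m+1-j$ for $1\le j\le m$. Put
$$\rho=\max_{0\le j\le m}|\varphi_j|^{1/w_j}.$$

**Proposition 2.3.** There is $\eta>0$ with the following property. If an extremal on $[0,t]$, $0<t\le1$, satisfies everywhere
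$$\rho\le\eta t,\qquad|\varphi_{m+1}|\le\eta,\qquad|\beta-(-1)^{k-1}|\le\eta, \tag{2.6}$$
then $U(s)\in S^\circ$ for almost all $s\in[t/3,2t/3]$. In particular, $U$ is not a word.

**Proof.** We claim that for some integer $n\ge1$ the following holds: if $0<r\le1/n$, and an extremal satisfies
$$\rho\le r,\qquad |\varphi_{m+1}|\le1/n,\qquad |\beta-(-1)^{k-1}|\le1/n$$
on $[s_0-nr,s_0+nr]$, then $\rho(s_0)\le r/2$.

Otherwise take a counterexample for every $n$. The functions $r^{-w_j}\varphi_j(s_0+rs)$, $0\le j\le m$, are bounded by 1 on $[-n,n]$ and satisfy (2.4). The rescaling multiplies $c_{ji}$ in (2.3) by $r^{1+w_i-w_j}\le r$, so they satisfy (2.5) up to an error $O(1/n)$. As in the last proof, a subsequence converges to a bounded solution of (2.4), (2.5) on $\mathbb R$. This solution has $\rho(0)\ge1/2$, contrary to Lemma 2.2.

Now let $\eta\le1/(6n)$, $r=\eta t$ and $s_0\in[t/3,2t/3]$. By the claim and induction on $i\ge0$, we have $\rho\le2^{-i}r$ within distance $2^{1-i}nr$ of $s_0$. Hence $\rho(s_0)=0$. So $v\varphi_{m+1}+u\beta=\varphi_m'=0$ almost everywhere on the middle third. For small $\eta$ this gives $|u|<b$, which excludes $U=X$ and $U=Y$. $\square$

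We can now solve the Problem.

**Theorem 2.4.** The equality $T=T_*$ holds on $G$ if and only if every element of $S^\circ$ is cyclic. If this condition fails, there are $\delta>0$ and elements $g_\epsilon\in G$ such that, for all small $\epsilon>0$,
$$T_*(g_\epsilon)\le2\epsilon,\qquad T(g_\epsilon)\ge\delta .$$

**Proof.** Let all elements of $S^\circ$ be cyclic. If $T_*(g)<T(g)$, some control of duration less than $T(g)$ ends at $g$. By Lemma 1.2(b) and Proposition 1.3 it is a word, which is absurd.

Suppose now that the condition fails, and keep the notation of this section.

*Step 1: rescaling.* Identify each $\mathfrak n_j$ with a complement of $\mathfrak g_{j-1}$ in $\mathfrak g_j$, taking $\mathbb RZ_j$ for $2\le j\le m$. Let $D_\epsilon$ act on $\mathfrak n_j$ as $\epsilon^j$. The bracket $[A,B]_\epsilon=D_\epsilon^{-1}[D_\epsilon A,D_\epsilon B]$ is polynomial in $\epsilon$, with value $[A,B]_0$ at $\epsilon=0$. For a control $U$ of duration $t\le2$, let $x_\epsilon(U)$ be the final value of the solution of
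$$x'=f_\epsilon(x)U,\qquad x(0)=0,\qquad f_\epsilon(x)=\frac{\operatorname{ad}_\epsilon x}{1-e^{-\operatorname{ad}_\epsilon x}}. \tag{2.7}$$
Since $\operatorname{ad}_0x$ is nilpotent, $f_\epsilon$ is defined on any bounded set for small $\epsilon$, and converges there to $f_0$ with all derivatives. For $\epsilon>0$, the control $U(s/\epsilon)$ of duration $\epsilon t$ ends at $\exp(D_\epsilon x_\epsilon(U))$. For $\epsilon=0$, (2.7) describes the trajectories in the simply connected group $G_0$ with Lie algebra $\mathfrak n$, in exponential coordinates.

*Step 2: a function on $G_0$.* On $\mathbb R^{k+1}$ with coordinates $y_1,\dots,y_k,z$, consider the vector fields
$$\theta(W)=\sum_{i<k}y_i\partial_{y_{i+1}}-\tfrac12y_k^2\partial_z,\qquad \theta(Z_i)=(-1)^{i-1}\partial_{y_i},\qquad \theta(Z_{m+1-i})=(-1)^{k-1}y_i\partial_z,$$
where $1\le i\le k$, and put $\theta(A)=\lambda(A)\partial_z$ for $A\in\mathfrak n_j$, $j>m$. By (2.2), $\theta$ is a homomorphism of Lie algebras on $\mathfrak n$. The fields are complete, so they define a right action of $G_0$. Let $\zeta(x)$ be the $z$-coordinate of $0\cdot x$, and put
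$$F(x)=\zeta(x)-|x-W|^2.$$
As $\theta(W)$ vanishes at the origin, $F(W)=0$ and $dF_W\circ f_0(W)=\lambda$.

A control moves the origin according to $y_1'=u$, $y_{i+1}'=vy_i$, $z'=-\frac12vy_k^2$. Hence $F(x_0(U))\le0$. In the case of equality, $\int U=W$ and $vy_k=0$ almost everywhere. The first relation says that the duration is 1 and $\int u=0$. By the second, $y_k,\dots,y_1,u$ vanish successively almost everywhere on $\{v>0\}$. Since $\int u=0$, the set $\{v=0\}$ is null. Thus equality holds only for $U\equiv W$ on $[0,1]$.

*Step 3: the maximizers.* Let $\xi_\epsilon$ maximize $F$ on the compact set of all $x_\epsilon(U)$, and put $g_\epsilon=\exp(D_\epsilon\xi_\epsilon)$. Then $T_*(g_\epsilon)\le2\epsilon$. The control $U\equiv W$ on $[0,1]$ shows that $F(\xi_\epsilon)\ge0$.

Let $U_\epsilon$ be *any* control of duration $t_\epsilon\le2$ with $x_\epsilon(U_\epsilon)=\xi_\epsilon$. By weak* compactness and Step 2, as $\epsilon\to0$ we have $t_\epsilon\to1$, $U_\epsilon\to W$ weakly*, and $\xi_\epsilon\to W$. Let $q_\epsilon$ solve
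$$q_\epsilon'(A)=q_\epsilon([U_\epsilon,A]_\epsilon),\qquad q_\epsilon(t_\epsilon)=dF_{\xi_\epsilon}\circ f_\epsilon(\xi_\epsilon).$$
Since $\lambda\circ\operatorname{ad}_0W=0$, we get $q_\epsilon\to\lambda$ uniformly.

Let $\widetilde U$ be one of $\pm\chi U_\epsilon$, $\chi X$, $\chi Y$, where $\chi\ge0$ is bounded and measurable. As $t_\epsilon<2$, for small $\alpha>0$ the function $U_\epsilon+\alpha\widetilde U$ is a reparametrization of a control of duration at most 2. The derivative at $\alpha=0$ of the final value of $F$ is $\int q_\epsilon(\widetilde U)$, and it must be non-positive. So $q_\epsilon$ satisfies (1.2).

Consequently $p(\epsilon s)=\epsilon^{m+1}q_\epsilon(s)\circ D_\epsilon^{-1}$ makes $U_\epsilon(s/\epsilon)$ an extremal in $G$, of duration $\epsilon t_\epsilon$. For this extremal, uniformly,
$$\varphi_j=o(\epsilon^{w_j})\ \ (0\le j\le m),\qquad \varphi_{m+1}=q_\epsilon([W,Z_m]_\epsilon)\to0,\qquad \beta=q_\epsilon([C,Z_m]_\epsilon)\to(-1)^{k-1}.$$
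By Proposition 2.3, $U_\epsilon$ is not a word for small $\epsilon$. The choice of $U_\epsilon$ was arbitrary and $\exp$ is injective near zero. So for small $\epsilon$ no word of duration at most $2\epsilon$ ends at $g_\epsilon$.

*Step 4: longer words.* Take $\ell\in\mathfrak g^*$ with $\ell(X)=\ell(Y)=1$. There is $\delta>0$ such that all trajectories of duration at most $\delta$ stay in the domain of the logarithm and satisfy $\frac d{ds}\ell(\log\gamma)\ge\frac23$. Now $\ell(\log g_\epsilon)=\epsilon+o(\epsilon)$. So a word of duration at most $\delta$ ending at $g_\epsilon$ would have duration at most $2\epsilon$. Hence $T(g_\epsilon)\ge\delta$. $\square$

**Remark 2.5.** The same proof gives the bound $\delta$ for all measurable $S$-valued controls, so infinitely many switchings do not close the gap. The integral $\int y_k^2$ in Step 2 is the familiar quadratic obstruction to local controllability [2]. Proposition 2.3 is a relative of finite time arrival at a singular arc in Fuller's problem [16].

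## 3. Compact groups.

We identify $su_2$ with $\mathbb R^3$ equipped with the cross product.

**Theorem 3.1.** Let $G$ be compact. Then $T=T_*$ exactly in the following cases:

(a) $\mathfrak g=\mathbb R^2$ or $\mathfrak g=su_2$;

(b) $\mathfrak g=su_2\oplus\mathbb R$, $X=(x,a)$, $Y=(y,b)$, and no point of the open segment joining $x$ and $y$ is orthogonal to $bx-ay$;

(c) $\mathfrak g=su_2\oplus su_2$, the plane $\mathfrak g_1$ has a basis $C=(c_1,c_2)$, $A=(a_1,a_2)$ with $|c_1|=|c_2|=1$ and $a_i\perp c_i$, and $S^\circ$ meets neither $\mathbb RC$ nor $\mathbb RA$.

**Proof.** We apply Theorem 2.4. If $d\le3$, then $\mathfrak g_2=\mathfrak g$ and all non-zero elements of $\mathfrak g_1$ are cyclic. This is case (a).

Let $d\ge4$, and suppose that a cyclic element exists. We show that $d=4$ or $d=6$. Since $\dim\mathfrak g_3/\mathfrak g_2=1$, some non-zero $C\in\mathfrak g_1$ satisfies $[C,\mathfrak g_2]\subset\mathfrak g_2$. Take a non-zero $A\in\mathfrak g_1$ orthogonal to $C$ for an invariant scalar product. The operator $\operatorname{ad}C$ is skew-symmetric and non-zero on the plane $\mathfrak g_2\cap C^\perp$. So after rescaling $C$,
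$$[C,A]=B,\qquad [C,B]=-A. \tag{3.1}$$
The element $H=[A,B]$ commutes with $C$, and $\mathfrak g_3=\operatorname{span}(C,A,B,H)$.

If $d>4$, then $[A,H]\notin\mathfrak g_3$. The operator $\operatorname{ad}C$ preserves $\mathfrak g_3$ and maps $[A,H]\mapsto[B,H]\mapsto-[A,H]$. Hence these two brackets are independent modulo $\mathfrak g_3$. As $\dim\mathfrak g_5\le6$, they span $\mathfrak g_5$ together with $\mathfrak g_3$, and $\operatorname{ad}C$ preserves $\mathfrak g_5$. Applying $\operatorname{ad}C$ to $[A,[A,H]]\in\mathfrak g_5$ gives
$$[B,[A,H]]+[A,[B,H]]=2[A,[B,H]]\in\mathfrak g_5 .$$
So $\operatorname{ad}A$ preserves $\mathfrak g_5$ too, and $d=6$.

A compact Lie algebra with two generators has centre of dimension at most 2. Thus $\mathfrak g=su_2\oplus\mathbb R$ or $\mathfrak g=su_2\oplus su_2$.

In the first case, a non-zero $W=(w,c)\in\mathfrak g_1$ fails to be cyclic precisely when $[W,[X,Y]]=(w\times(x\times y),0)$ lies in $\mathfrak g_2$. The vector $w\times(x\times y)$ is non-zero, lies in the plane of $x,y$, and is orthogonal to $w$. The elements $(z,0)\in\mathfrak g_2$ with $z$ in this plane are the multiples of $(bx-ay,0)$. This gives (b).

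In the second case, $a_i\ne0$ because $X,Y$ generate $\mathfrak g$. So (3.1) means that $|c_i|=1$ and $a_i\perp c_i$. Conversely, let such a basis be given. Put $\alpha_i=|a_i|^2$ and $b_i=c_i\times a_i$. Then $B=(b_1,b_2)$ and $H=(\alpha_1c_1,\alpha_2c_2)$. We have $\alpha_1\ne\alpha_2$, since $\mathfrak g_2$ is not a subalgebra. Further,
$$[A,H]=-(\alpha_1b_1,\alpha_2b_2),\qquad [B,H]=(\alpha_1a_1,\alpha_2a_2),\qquad [A,[A,H]]=-(\alpha_1^2c_1,\alpha_2^2c_2)\in\mathfrak g_3 .$$
So $\mathfrak g_2,\dots,\mathfrak g_5=\mathfrak g$ are obtained by adjoining $B$, $H$, $[A,H]$, $[B,H]$ in turn. Modulo lower terms, $\operatorname{ad}(sC+tA)$ maps each of these to the next with the factors $t,t,s$. Hence $sC+tA$ is cyclic if and only if $st\ne0$, which gives (c). $\square$

**Corollary 3.2.** If $G$ is compact and simple of rank at least 2, for instance $SU_N$ with $N\ge3$, then $T/T_*$ is unbounded on $G\setminus\{1\}$ for every generating pair.

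**Remark 3.3.** For $a=b$, the combination excluded in (b) is the one orthogonal to $x-y$. This is the extra control in the optimal decompositions of $SU_2$ found in [3].

## 4. Constant combinations and the size of the gap set.

The group $G$ is again arbitrary, and $V=X-Y$. We start with a version of the classical rigidity estimate, obtained by the Goh transformation (compare [4], [14]).

**Proposition 4.1.** Let $U_0$ be a smooth $S^\circ$-valued control with trajectory $\gamma_0$. Suppose $P\in\mathfrak g^*$ vanishes on $\operatorname{Ad}\gamma_0(s)\mathfrak g_1$ for all $s$, and $P([V,[U_0(0),V]])>0$. Then there are $\delta,c,K>0$ with the following property. Let $0<t\le\delta$, and let $U$ be a control of duration $\tau\le\delta$ with trajectory $\gamma$. Define $e,y,I$ by
$$e=\log(\gamma(\tau)\gamma_0(t)^{-1}),\qquad y(s)V=\int_0^s(U-U_0),\qquad I=\int_0^\tau y^2 .$$
Then
$$cI+P(e)\le K|e|^2,\qquad |\tau-t|\le K\big(|e|+\sqrt{\tau I}\big). \tag{4.1}$$

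**Proof.** We have $|y(s)|\le s$ and $J=\int_0^\tau|y|\le\sqrt{\tau I}$. The curve $h=\gamma\exp(-yV)\gamma_0^{-1}$ satisfies
$$h^{-1}h'=\operatorname{Ad}\gamma_0\big(e^{y\operatorname{ad}V}U_0-U_0\big)=\operatorname{Ad}\gamma_0\big(y[V,U_0]-\tfrac12y^2[V,[U_0,V]]\big)+O(|y|^3).$$
Differentiating $P(\operatorname{Ad}\gamma_0V)=0$ shows that $P$ kills the term linear in $y$. Since $\log h(\tau)=\int_0^\tau h^{-1}h'+O(J^2)$, for small $\delta$ and some $c>0$ we get
$$\log h(\tau)=O(J),\qquad P(\log h(\tau))\le-2cI.$$

On the other hand, $h(\tau)=\exp(e)\gamma_0(t)\exp(-y(\tau)V)\gamma_0(\tau)^{-1}$. With $\Delta=|\tau-t|+|y(\tau)|$, Taylor's formula gives
$$\log h(\tau)=e-\operatorname{Ad}\gamma_0(t)\big((\tau-t)U_0(t)+y(\tau)V\big)+O(|e|^2+\Delta^2).$$
Here $e$ and $\Delta$ are $O(\delta)$, and $U_0(t),V$ are uniformly independent. So $\Delta=O(|e|+J)$ for small $\delta$, which is the second inequality. Applying $P$ gives $P(e)\le-2cI+O(|e|^2+\delta I)$, and the first follows. $\square$

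For $W\in S^\circ$, let $E_W$ be the span of $W$ and all $(\operatorname{ad}W)^jV$, $j\ge0$. Fix a Riemannian metric on $G$.

**Theorem 4.2.** (a) If $E_W=\mathfrak g$ for all $W\in S^\circ$, then $T=\overline T$.

(b) Suppose $[V,[V,W]]\notin E_W$ for some $W\in S^\circ$. Then there are $\delta,c>0$ such that, for $0<t\le\delta$, every word of length $n\ge1$ and duration at most $\delta$ ends at distance at least $ct^3/n^2$ from $\exp(tW)$. In particular, $\overline T(\exp tW)\le t$ while $T(\exp tW)\ge\delta$.

**Proof.** (a) Since $T$ is subadditive, it suffices to prove $T(\exp tW)\le t$ for $W\in S^\circ$. If this fails, the constant control $W$ is part of an extremal with $p\ne0$, by Lemma 1.2(b). By (1.2), $p(X)\equiv p(Y)\equiv0$. Differentiating, we find that $p$ vanishes on $E_W=\mathfrak g$, a contradiction.

(b) Apply Proposition 4.1 to $U_0\equiv W$ and a suitable $P$ vanishing on $E_W$. The distance in question is comparable to $|e|$, and (4.1) gives $I=O(|e|)$. Since $I\le\tau^3$, it also gives $t\le2\tau+K|e|$ for small $\delta$. So either $|e|\ge t/(2K)$ and we are done, or $\tau\ge t/4$.

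On each piece of the word, of duration $t_i$, the function $y$ is affine with $|y'|\ge\sigma$, where $\sigma>0$ depends only on $W$. Hence
$$I\ge\frac{\sigma^2}{12}\sum_{i=1}^n t_i^3\ge\frac{\sigma^2\tau^3}{12n^2},$$
and the claim follows. $\square$

The symmetric product (1.4) of [3] has error $O(t^3/n^2)$, so the order in (b) is sharp. This bound is an analogue of the Sheng–Suzuki order barrier [11], [13] for a single pair $X,Y$. The times may depend on the pair and on $t$, and need not add up to $t$.

**Corollary 4.3.** Let $G$ be compact and semisimple of rank at least 3. Then Theorem 4.2(b) applies, with $W=(X+Y)/2$, to all generating pairs outside a proper algebraic subset of $\mathfrak g\times\mathfrak g$. For these pairs $T\ne\overline T$.

**Proof.** Let $F_1,\dots,F_r$ be the basic invariant polynomials on $\mathfrak g$. Their differentials at $W$ vanish on $[W,\mathfrak g]$. So it is enough that the $r\times3$ matrix of values of these differentials on $W$, $V$, $[V,[V,W]]$ has rank 3. This condition is Zariski open, and we only need one pair $(W,V)$ satisfying it.

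Take $W$ regular in a Cartan subalgebra $\mathfrak t$. Then the differentials vanish on $\mathfrak t^\perp$ and restrict to a basis of $\mathfrak t^*$. Let $V=V_0+V_1$, where $V_0\in\mathfrak t$ and $V_1\ne0$ lies in the real root plane of a root $\alpha$. The $\mathfrak t$-component of $[V,[V,W]]$ is a non-zero multiple of the coroot $H_\alpha$. As $r\ge3$, we can choose $W,V_0,H_\alpha$ independent. $\square$

We turn to the set $\Gamma=\{g\in G\mid T_*(g)<T(g)\}$. We use the following result of Day and Zelenko ([7], Theorem 1.5 and Remark 1.6). If a bracket generating distribution of rank 2 has 5-dimensional cube, then a regular abnormal trajectory of corank 1 starts at every point where the distribution is equiregular. A left-invariant distribution is equiregular everywhere.

**Theorem 4.4.** (a) The set $\Gamma$ has Haar measure zero.

(b) If $\dim\mathfrak g_3=5$, then $\Gamma$ has positive $(d-1)$-dimensional Hausdorff measure.

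**Proof.** (a) This is a standard density argument. We may assume $\Gamma\ne\emptyset$ and use the rescaling (2.7). By Lemma 1.2(a), $\Gamma$ is covered by the compact sets $\Gamma_{ab}=\mathcal A(a)\setminus\operatorname{int}\mathcal A(b)$ with $a<b$ rational.

Theorem 1.1(b) for $G_0$ and the convergence $f_\epsilon\to f_0$ show that $\mathcal A(\epsilon)\supset\exp(D_\epsilon O)$ for small $\epsilon$, where $O$ is a fixed non-empty open set. Consider the left-invariant sub-Riemannian metric in which $X,Y$ are orthonormal. Its ball $\mathcal B(\epsilon)$ contains $\mathcal A(\epsilon)$, and by (2.7) lies in $\exp(D_\epsilon O')$ for a fixed bounded set $O'$. So $\mathcal B(\epsilon)$ and $\operatorname{int}\mathcal A(\epsilon)$ both have left Haar measure comparable to $\det D_\epsilon$. In particular the measure is locally doubling, and the Lebesgue density theorem holds.

For $g\in\Gamma_{ab}$ and $\epsilon<b-a$, the subset $g\cdot\operatorname{int}\mathcal A(\epsilon)$ of $g\mathcal B(\epsilon)$ misses $\Gamma_{ab}$. Thus $\Gamma_{ab}$ has no density points and is a null set.

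(b) For $P$ in the annihilator $\mathfrak g_2^\perp$ put
$$U(P)=P([Y,[X,Y]])X-P([X,[X,Y]])Y.$$
This maps $\mathfrak g_2^\perp$ onto $\mathfrak g_1$. The equation $p'=p\circ\operatorname{ad}U(p)$ preserves $\mathfrak g_2^\perp$, and its solutions with $U(p)\ne0$ give the regular abnormal trajectories $\gamma_0'=\gamma_0U(p)$. The corank of $\gamma_0$ is the codimension of $\sum_s\operatorname{Ad}\gamma_0(s)\mathfrak g_1$. By analyticity, this sum is spanned by Taylor coefficients at $s=0$, which are polynomials in $P=p(0)$. So corank 1 is a Zariski open condition on $P\neq0$, independent of the time interval. By [7] it holds for some $P$, and hence for a dense set of $P$.

Choose such a $P$ with $U(P)$ a positive multiple of some $W\in S^\circ$. Reparametrize $\gamma_0$ near $s=0$ so that its control $U_0$ lies in $S^\circ$. Section 2 applies to this $W$ with $m=2$ and $C=V$. Keeping $\gamma_0$, multiply $P$ by a scalar to get $P([V,[W,V]])=1$. The extremal $p_0=P\circ\operatorname{Ad}\gamma_0$ then has $\rho\equiv0$, $\varphi_3(0)=0$ and $\beta(0)=1$. Take $\delta\le1$ from Proposition 4.1, and fix $0<t<\delta$ so small that $|\varphi_3|,|\beta-1|\le\eta/2$ on $[0,t]$.

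Choose $Z\in\mathfrak g$ with $P(Z)=1$. For $\xi\in\ker P$ and $\mu\in\mathbb R$ put
$$g(\xi,\mu)=\exp(\xi+\mu Z)\gamma_0(t).$$
Functions $[0,t]\to\mathfrak g_1$ uniformly close to $U_0$ are reparametrizations of controls of duration less than $\delta$. In the coordinates $\xi+\mu Z$, the differential of their end at $U_0$ is $\widetilde U\mapsto\int\operatorname{Ad}\gamma_0\widetilde U$, whose image is $\ker P$. By the implicit function theorem, for every small $\xi$ we have $g(\xi,\mu)\in\mathcal A(\delta)$ for some $\mu=O(|\xi|^2)$.

Fix a small $\mu_0>0$, and let $\mu(\xi)$ be the largest $\mu\in[-\mu_0,\mu_0]$ with $g(\xi,\mu)\in\mathcal A(\delta)$. By (4.1), $\mu(\xi)\le K|\xi+\mu(\xi)Z|^2$, so $\mu(\xi)\to0$ as $\xi\to0$.

Let $U$ be any control of duration $\tau\le\delta$ ending at $g(\xi,\mu(\xi))$. As $\xi\to0$, (4.1) gives $I\to0$ and $\tau\to t$, so $U\to U_0$ weakly*. For small $\xi$, therefore, $U$ locally maximizes the final coordinate $\mu$, with $\xi$ prescribed and free final time. By the maximum principle with transversality conditions, $U$ is part of an extremal $(U,p)$, $|p(0)|=|P|$, whose final covector is non-negative on $\partial g/\partial\mu$.

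Any limit $\bar p$ of these $p$ makes $U_0$ an extremal and has $\bar p(0)(Z)\ge0$. Since $U_0\in S^\circ$, $\bar p$ vanishes on $\mathfrak g_1$. The corank is 1, so $\bar p(0)=\pm P$, and the sign condition gives $\bar p=p_0$. Hence (2.6) holds for small $\xi$, and $U$ is not a word.

Thus $T\ge\delta>T_*$ at $g(\xi,\mu(\xi))$ for all small $\xi$. The Lipschitz map $g(\xi,\mu)\mapsto\xi$ sends these points of $\Gamma$ onto a ball of dimension $d-1$, which proves (b). $\square$

We finish by showing that in rank 2 both behaviours of $\overline T$ occur.

**Example 4.5.** In $su_3$, with matrix units $e_{jl}$, let
$$W=i\operatorname{diag}(4,-1,-3),\qquad V=e_{12}-e_{21}+e_{23}-e_{32}.$$
The operator $\operatorname{ad}W$ rotates the root planes $(12),(23),(13)$ with the distinct frequencies $5,2,7$. So $E_W$ is the sum of $\mathbb RW$ and the first two planes, and $X=W+V/2$, $Y=W-V/2$ generate $su_3$. The diagonal part of $[V,[V,W]]$ is $-2i\operatorname{diag}(5,-3,-2)$, which is not proportional to $W$. By Theorem 4.2(b), the time needed to produce the diagonal gate $\exp(tW)$ from $X$ and $Y$ does not tend to zero with $t$.

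Now replace $V$ by
$$\epsilon\big(V+e_{13}-e_{31}+i\operatorname{diag}(1,-1,0)\big).$$
Then $E_W=su_3$, and for small $\epsilon>0$ the same holds at every point of $S^\circ$. By Theorem 4.2(a) and Corollary 3.2, $T=\overline T\ne T_*$ for this pair: piecewise constant combinations save no time, but measurable ones do.
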